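# A sharp convergence theorem for the approximated gradient method for Elman networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The approximated gradient method trains an Elman network while ignoring the dependence of past hidden states on the weights. We study it on a finite sample set, with a quadratic penalty whose linear term is $\xi$. Let $\epsilon$ measure the neglected part of the gradient. We prove that a slightly corrected error function is monotone and the weights converge linearly, unless $\xi$ lies in a set of measure $O(\epsilon^2)$, up to a logarithmic factor. This bound does not depend on the number of samples. Neither bounded weights nor finitely many stationary points are assumed. An explicit example shows that the exponent 2 is optimal. Without the penalty, the error and its approximated gradient can be prescribed almost independently, so the convergence theorem of Xu, Li and Wu is false as stated.

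*Key words:* Elman network; Approximated gradient method; Truncated backpropagation; Monotonicity; Convergence

## 1 Introduction

An Elman network feeds the output of its hidden layer back into that layer [6]. Convergence results for exact gradient training of recurrent networks can be found in [8,19]. The approximated gradient method saves work by treating the previous hidden output as a constant. It is the case $h=1$ of backpropagation through time truncated at depth $h$ [17]. Xu, Li and Wu [18, Theorem 6] state that, for bounded weights and a small learning rate, this method decreases the error and drives the approximated gradient to zero. They also state that the weights converge if the approximated gradient has finitely many zeros.

Other work is more cautious. Ignoring the recursion can fail for linear filters [7], and truncation can cause divergence [16]. For stable networks the truncation error decays geometrically with the depth [1,12,13], which leads to guarantees of approximate stationarity. The theory of biased gradient methods likewise confines the iterates to a neighborhood of the stationary set, without showing that they converge [5,15]. Stronger conclusions are known when the depth grows during training [10], or when the bias is assumed smaller than a fixed fraction of the true gradient [1]. The latter assumption fails at any stationary point where the bias is nonzero.

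We prove convergence of the whole weight sequence at a fixed depth, including $h=1$, with a constant learning rate. We use a penalty, a familiar way of bounding the weights [14], and determine how rarely its center can produce a failure. The main step shows that the update direction is within a small *relative* error of the gradient of a corrected error function. We also disprove the theorem of [18], so some change in its hypotheses is necessary.

Using a generic linear term is classical in Morse theory. Measuring exceptional values by polynomial approximation is Yomdin's idea [20]. We also use McShane's extension formula [11] and the differentiation argument of [9]. A realization theorem in the spirit of our Theorem 5 is known for learning in games [2].

Sections 2 and 3 define the network and the algorithms. Section 4 states the main results, Section 5 gives the example that proves sharpness, and Section 6 concludes. All proofs are in the Appendix.

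## 2 Structure of Elman networks

The network has $N$ inputs, $M$ hidden neurons and one output. Its weights are $V_I\in\mathbb R^{M\times N}$, $V_R\in\mathbb R^{M\times M}$ and $w_0\in\mathbb R^M$. With vec denoting the stacking of columns, put
$$w_1=\operatorname{vec}(V_I,V_R),\qquad w=(w_0,w_1)\in\mathbb R^n,\qquad n=M(N+M+1).$$
Let $G$ apply the transfer function $g$ to each component, and let $G'$ be its diagonal Jacobian. Starting from $y(0)=0$, inputs $x(t)$ produce
$$s(t)=V_Ix(t)+V_Ry(t-1),\qquad y(t)=G(s(t)),\qquad z(t)=g(w_0\cdot y(t)).\tag{1}$$
We write $u(t)=(x(t),y(t-1))$. Vectors carry the Euclidean norm, and weight matrices the Frobenius norm.

## 3 Approximated gradient learning algorithm

For a sample set $\{x(t),O(t)\}_{t=1}^Q$, the error is $E(w)=\frac12\sum_{t=1}^Q(O(t)-z(t))^2$. The chain rule gives $\partial E/\partial w_1=\sum_t\sum_{0\le j<t}T_{t,j}$, where
$$T_{t,j}=-(O(t)-z(t))\,g'(w_0\cdot y(t))\;u(t-j)\otimes\Big(G'(s(t-j))V_R^T\cdots G'(s(t-1))V_R^T\,G'(s(t))w_0\Big).\tag{2}$$
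Here $\otimes$ is the Kronecker product, and there are $j$ factors of the form $G'V_R^T$.

**Definition 1** The approximated gradient of depth $h\ge1$ is $p=(p_0,p_1)$, where
$$p_0=\frac{\partial E}{\partial w_0},\qquad p_1=\sum_{t=1}^Q\ \sum_{0\le j<\min(h,t)}T_{t,j}.$$

Thus $y(t-h)$ is held constant when the $t$-th error term is differentiated. The algorithm of [18] is the case $h=1$ of
$$w^{k+1}=w^k-\eta\,p(w^k).\tag{3}$$

**Definition 2** Let $\lambda,\mu>0$ and $\xi\in\mathbb R^n$. Let $\Lambda$ be diagonal, with entry $\lambda$ for the components of $w_0,V_I$ and entry $\mu$ for those of $V_R$. The penalized error and its approximated gradient are
$$f(w)=\frac{E(w)}Q+\frac12w^T\Lambda w-\xi\cdot w,\qquad q(w)=\frac{p(w)}Q+\Lambda w-\xi .$$

The penalized algorithm is
$$w^{k+1}=w^k-\eta\,q(w^k).\tag{4}$$
It adds weight decay towards $\Lambda^{-1}\xi$, at a cost of $O(n)$ operations per epoch. We write $\Delta w^k=w^{k+1}-w^k$.

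## 4 Main results

The assumptions of [18] are: (A1) $g,g',g''$ are bounded; (A2) $w_0^k$ and $V_R^k$ stay bounded; (A3) $\{w^k\}$ lies in a closed bounded region containing finitely many zeros of $p$. We replace them by conditions that can be checked before training.

**Assumption (B1)** For some $B\ge1$, the real function $g$ extends holomorphically to the strip $|\operatorname{Im}s|<1/B$, with $|g|,|g'|\le B$ there. Moreover, $\|x(t)\|,|O(t)|\le B$.

Fix any $\lambda>0$, and set
$$A=2\sqrt{M+1}\,B^4,\quad R_0=1+\frac{A+B}\lambda,\quad R_1=1+\frac{2AR_0+B}\lambda,\quad \rho=\frac{B\lambda R_1}\mu,\quad \epsilon=h\rho^h,$$
$$\Omega=\{w:\ \|w_0\|\le R_0,\ \|V_I\|\le R_1,\ \|V_R\|\le\lambda R_1/\mu\}.$$

**Assumption (B2)** The coefficient $\mu$ is so large that $\rho\le1/(4M)$.

**Remark 3** The hyperbolic tangent and the logistic function satisfy (B1). Under (B2) we have $\epsilon\le1/4$ and $\mu\ge\max(1,\lambda)$. For $h=1$, $\epsilon$ is proportional to $1/\mu$. For fixed $\mu$, it decays geometrically in $h$.

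**Theorem 4** *Assume (B1) and (B2). There is a constant $C$, depending only on $N,M,B,\lambda$, with the following property. For every sample set, every $h$ and every admissible $\mu$, there is a set $\Xi\subset\mathbb R^n$ with*
$$\operatorname{meas}\Xi\le C\epsilon^2\log^C(1/\epsilon).\tag{5}$$
*For each $\xi\notin\Xi$ with $\|\xi\|\le B$, there is a Lipschitz function $\tilde f$ on $\Omega$ such that*
$$|\tilde f-f|\le C\epsilon\log^C(1/\epsilon),\qquad \|\nabla\tilde f-q\|\le\tfrac14\|q\|\ \text{ almost everywhere}.\tag{6}$$
*For such $\xi$, let $\{w^k\}$ be generated by (4) with $0<\eta\le1/(C\mu)$. The initial value is arbitrary in $\mathbb R^n$ if $h=1$, and arbitrary in $\Omega$ if $h\ge2$. Then $w^k\in\Omega$ for all $k$ from some $k_0$ on, with $k_0=0$ if $w^0\in\Omega$, and:*

*(a) $\tilde f(w^{k+1})\le\tilde f(w^k)-\frac\eta2\|q(w^k)\|^2$ for $k\ge k_0$;*

*(b) $E(w^k)$ converges;*

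*(c) $\|\Delta w^k\|\to0$ and $\|q(w^k)\|\to0$;*

*(d) $w^k$ converges at a linear rate to a point $w^*$ with $q(w^*)=0$ and $\|\nabla f(w^*)\|\le C\epsilon$.*

In particular, suppose $h=1$ and $\xi$ is drawn once from a fixed bounded density on the ball $\|\xi\|\le B$. Then training converges from every initial value with probability $1-O(\mu^{-2}\log^C\mu)$, uniformly in $Q$.

The next theorem concerns the unpenalized method (3). For $M=1$ we write $w_0=c$ and $w_1=(v,r)\in\mathbb R^N\times\mathbb R$.

**Theorem 5** *Let $g=\tanh$, $M=1$ and $N,h\ge1$. Let $\Pi\subset(0,\infty)^N\times(0,1)$ be a compact box with nonempty interior. Take any $U\in C^1(\Pi)$, $F\in C^1(\Pi;\mathbb R^{N+1})$ and $\gamma>0$. Then there are a finite sample set with targets in $(-1,1)$, a compact interval $I$ of positive length, and constants $E_0$ and $\tau,\eta_0>0$ such that*
$$\|E(c,\cdot)-E_0-\tau U\|_{C^1(\Pi)}\le\gamma\tau,\qquad\|p_1(c,\cdot)-\tau F\|_{C^1(\Pi)}\le\gamma\tau\qquad(c\in I).\tag{7}$$
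*Moreover, $c-\eta p_0(c,w_1)\in I$ whenever $(c,w_1)\in I\times\Pi$ and $0<\eta\le\eta_0$.*

**Corollary 6** *Let $g=\tanh$ and $N,M,h\ge1$. There are a sample set, an initial value and a compact region $\Phi$ without zeros of $p$ such that, for all sufficiently small $\eta$, the sequence (3) stays in $\Phi$ and $E(w^k)$ has no limit. Thus (A1)–(A3) hold, and all four conclusions of [18, Theorem 6] fail.*

The gap in [18] lies between its inequalities (33) and (36). The remainder in (33) contains a positive first-order term $C\|\Delta w^k\|$, which appears in (36) with a negative coefficient.

## 5 An example

We show that the exponent in (5) cannot be increased, for any depth $h$. Take $g=\tanh$, $N=3$, $M=1$ and $\lambda=24$. Write $w=(c,b,v,r)$, where $b$ is the weight of the first input and $v\in\mathbb R^2$ holds the other input weights. For a positive integer $m$, put $Q=h(4m+1)$ and $\alpha=2\pi m/(4m+1)$. The samples are
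$$O(t)=-1,\qquad x(t)=\begin{cases}(1,\ a\cos j\alpha,\ a\sin j\alpha),&t=jh,\\ (1,0,0),&h\nmid t.\end{cases}$$

**Proposition 7** *There are $a,\kappa>0$, depending only on $h$, such that the following holds for all large $\mu$ and all $m$ with $Q\ge\mu^{2h+2}$. Suppose that $0<\eta\le1/\mu$ and*
$$\xi_c\in[8,10],\qquad\xi_b\in[26,46],\qquad\xi_r\in[3,4],\qquad\|\xi_v\|\le\kappa\mu^{-h}.\tag{8}$$
*Then the region*
$$\mathcal R=\{\tfrac14\le c\le\tfrac12,\ \ 1\le b\le2,\ \ 1/a\le\|v\|\le a,\ \ 1\le\mu r\le6\}$$
*is invariant under (4), and $\|q\|\ge\kappa\mu^{-h}$ on $\mathcal R$.*

Here (B1) holds with $B=a+50$, and $\mathcal R\subset\Omega$. Conclusion (c) fails for every $\xi$ in (8). These $\xi$ have measure $40\pi\kappa^2\mu^{-2h}$, a fixed multiple of $\epsilon^2$. The mechanism is that the error hardly depends on the direction of $v$, while the truncation keeps turning $v$.

## 6 Conclusion

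The convergence theorem of [18] does not hold for the unpenalized method. With a penalty, its conclusions hold in corrected form, with a linear rate and without (A2) or (A3). In the worst case over bounded sample sets, the penalties for which convergence fails can have measure of order $\epsilon^2$, and never more up to a logarithmic factor. Our theorem requires an analytic transfer function, and it is informative only when $\epsilon$ is small. We do not know whether the logarithm can be removed, and we have not estimated how $C$ grows with the network.

## Appendix

Until the end of the proof of Theorem 4, we assume (B1), (B2) and $\|\xi\|\le B$. The letter $C$ denotes varying constants that depend only on $N,M,B,\lambda$. Paths are piecewise $C^1$ and lie in $\Omega$. We write
$$e=(p-\nabla E)/Q,\qquad\text{so that}\qquad q=\nabla f+e .$$

A semialgebraic set has *complexity at most $d$* if it is a Boolean combination of polynomial equations and inequalities whose degrees sum to at most $d$. The first lemma quotes two known results. Part (i) is the Yomdin–Gromov lemma with polynomial bounds [4]. Part (ii) follows from effective quantifier elimination [3, Chapter 14].

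**Lemma 8** *Let $X\subset[-1,1]^l$ be semialgebraic of complexity at most $d$, where $d\ge2$. There is $c$, depending only on $l$, such that:*

*(i) $X$ is the union of the images of at most $d^c$ maps $(0,1)^{\dim X}\to X$ of class $C^1$, with derivatives bounded by $c$.*

*(ii) If $X$ is compact, the lexicographically least points of the fibers of a coordinate projection form a semialgebraic set of complexity at most $d^c$.*

**Lemma 9** *(i) If $\eta\le1/\mu$, then $\Omega$ is invariant under (4). If also $h=1$, every orbit enters $\Omega$.*

*(ii) The functions $E/Q$ and $p/Q$ are bounded by $C$ in $C^3(\Omega)$. They are within $\epsilon^2$, in this norm, of polynomials $\hat E$ and $\hat p$ of degree at most $C\log(1/\epsilon)$.*

*(iii) For $w,w'\in\Omega$,*
$$\|e(w)\|\le C\epsilon,\qquad\|e(w)-e(w')\|\le C\epsilon\big(\|w-w'\|+\|q(w)\|+\|q(w')\|\big).\tag{9}$$

**Proof.** (i) Everywhere we have $\|p_0\|/Q\le A$ and $\|T_{t,j}\|\le A\|w_0\|(B\|V_R\|)^j$. Hence $\|p_1\|/Q\le2AR_0$ on $\Omega$. A step of (4) replaces each of $w_0$, $V_I$, $\mu V_R/\lambda$ by a convex combination of itself and the corresponding block of $(\xi-p/Q)/\lambda$. These blocks have norms at most $R_0-1$, $R_1-1$, $R_1-1$, which proves invariance. For $h=1$, the first bound holds everywhere and the other two need only $\|w_0\|\le R_0$. So $w_0^k$ enters its ball after finitely many steps, and the other blocks follow.

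(ii) Let $\Omega_0\supset\Omega$ be the box in which the entries of $w_0,V_I,V_R$ are bounded by $R_0,R_1,1/(4MB)$. For complex $w$ within a small distance $\delta$ of $\Omega_0$, we have $B\|V_R\|\le1/2$. Since $|\operatorname{Im}g(s)|\le B|\operatorname{Im}s|$, induction in (1) gives
$$\|\operatorname{Im}s(t)\|\le C\delta+\tfrac12\|\operatorname{Im}s(t-1)\|\le2C\delta .$$
So for some $\delta=1/C$, all arguments of $g$ stay in the strip. The functions $s(t),y(t),z(t),G'(s(t))$ are then holomorphic and bounded uniformly in $t$, and $\|T_{t,j}\|\le C2^{-j}$. Thus $E/Q$ and $p/Q$ are holomorphic and bounded by $C$ on this neighborhood. Cauchy's estimates bound their derivatives. Bernstein's estimate, applied in each variable, shows that their Chebyshev coefficients on $\Omega_0$ decay geometrically. Truncating these series gives $\hat E$ and $\hat p$.

(iii) The nonzero block of $e$ is $-Q^{-1}\sum_t\sum_{h\le j<t}T_{t,j}$. On $\Omega$, each factor $G'V_R^T$ in (2) has norm at most $\rho$, and changes by at most $C\rho\|w-w'\|+B\|V_R-V_R'\|$. By the definition of $q$ and (ii),
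$$\mu\|V_R-V_R'\|\le\|q(w)\|+\|q(w')\|+C\|w-w'\|.$$
The remaining factors in (2) are bounded and Lipschitz. Now use $1/\mu\le C\rho$ and $\sum_{j\ge h}(j+1)\rho^j\le C\epsilon$. $\square$

Let $K\in[1,1/\epsilon]$ be a parameter, on which the constants $C$ do not depend. Call a pair $w\ne w'$ in $\Omega$, of length $\ell=\|w'-w\|$, *flat* if
$$\|q(w)\|+\|q(w')\|\le K\epsilon\ell\quad\text{and}\quad|f(w)-f(w')|\le K\epsilon\max(\ell,\epsilon).$$
We do not try to exclude flat pairs. We exclude only their occurrence in two different directions, and this produces the exponent 2.

**Lemma 10** *There is a set $\Xi_1$ of measure at most $CK^2\epsilon^2\log^C(1/\epsilon)$ with the following property. For each $\xi\notin\Xi_1$ there is an orthonormal basis $\nu_1,\dots,\nu_n$ such that every flat pair satisfies*
$$\ell\le2\sqrt n\,|\nu_i\cdot(w'-w)|,\qquad i=1,\dots,n.\tag{10}$$

**Proof.** Call $\xi$ bad if it has two flat pairs whose unit directions satisfy
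$$\min(\|d_1-d_2\|,\|d_1+d_2\|)\ge1/(2\sqrt n).\tag{11}$$
If $\xi$ is not bad, let $\nu$ be the direction of one flat pair, or any unit vector if there is none. An orthonormal basis with $\nu_i\cdot\nu=1/\sqrt n$ for all $i$ then satisfies (10). It remains to cover the bad $\xi$.

Put $P=\hat E+\frac12w^T\Lambda w$. Its third derivatives are bounded by $C$ on $\Omega$. By Lemma 9, a flat pair with direction $d$ satisfies
$$\nabla P(w)-\xi=K\epsilon a\ \text{ with }\|a\|\le C,\tag{12}$$
and $\|\nabla P(w')-\nabla P(w)\|\le CK\epsilon\ell$. We sort flat pairs into $C\log(1/\epsilon)$ types. If $\ell\le\epsilon$, Taylor's formula gives
$$\|\nabla^2P(w)d\|\le CK\epsilon.\tag{13}$$
Otherwise $w'=w+\sigma\tau d$, where $\tau\in[\frac12,1]$ and $\sigma=2^j\epsilon\le C$ specifies the type. In that case, flatness and (12) give
$$\begin{gathered}\|\nabla P(w')-\nabla P(w)\|\le CK\epsilon\sigma,\\ P(w')-P(w)-\nabla P(w)\cdot(w'-w)=K\epsilon\sigma b\ \text{ with }|b|\le C.\end{gathered}\tag{14}$$
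A *record* for $\xi$ is a tuple $(w,d,a)$ satisfying (12) and (13), or a tuple $(w,d,a,b,\tau)$ satisfying (12) and (14). In both cases we require $w\in\Omega$ and $\|d\|=1$.

Suppose that $\xi$ and a record of fixed type move along a $C^1$ curve with speed at most $C$. We claim that
$$|d\cdot\dot\xi|\le CK\epsilon.\tag{15}$$
By (12), $\dot\xi=\nabla^2P(w)\dot w+O(K\epsilon)$. In case (13), the claim follows from the symmetry of $\nabla^2P$. In case (14), differentiation gives
$$K\epsilon\sigma\dot b=(\nabla P(w')-\nabla P(w))\cdot\dot w'-\sigma\tau\,d\cdot\nabla^2P(w)\dot w .$$
Dividing by $\sigma\tau$ proves the claim.

Now fix two types. Let $X$ consist of all triples formed by $\xi$ and two records of these types satisfying (11). It is a compact semialgebraic set of complexity $C\log(1/\epsilon)$, and its coordinates are bounded by $C$. Use Lemma 8(ii) to select one point above each $\xi$ in its projection. The selected set has dimension at most $n$, and its projection is null if the dimension is smaller.

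If the dimension is $n$, Lemma 8(i), after rescaling, covers the selected set by $C\log^C(1/\epsilon)$ charts. On each chart, the $n\times n$ Jacobian $\mathcal J$ of $\xi$ is bounded by $C$. By (15), $\|\mathcal J^Td_1\|$ and $\|\mathcal J^Td_2\|$ are at most $CK\epsilon$. With (11), this yields $|\det\mathcal J|\le CK^2\epsilon^2$. Let $\Xi_1$ be the union of the projections of the sets $X$. The area formula, summed over charts and types, bounds its measure. $\square$

The next lemma approximates $e$ by a gradient on any set where $f$ is nearly constant.

**Lemma 11** *Let $\xi\notin\Xi_1$, and let $W\subset\Omega$ be nonempty.*

*(i) Suppose that $J\ge0$ satisfies*
$$|f(w)-f(w')|\le\tfrac12K\epsilon\|w-w'\|+J\qquad(w,w'\in W).\tag{16}$$
*Then there is $\Psi\in C^1(\mathbb R^n)$ with $\|\nabla\Psi\|\le C\epsilon$ and*
$$\|e-\nabla\Psi\|\le\frac CK(\|q\|+J)\quad\text{on }W.\tag{17}$$
*If $J\le K\epsilon^2/2$, the term $J$ can be omitted from (17).*

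*(ii) If $W$ is the trace of a path $\Gamma$ of length $L$, and $K\ge C(1+L)$, then (16) holds with $J=4\int_\Gamma\|q\|\,|dw|$.*

**Proof.** (i) Put $J'=0$ if $J\le K\epsilon^2/2$, and $J'=J$ otherwise. A pair in $W$ that is not flat has either $K\epsilon\ell<\|q(w)\|+\|q(w')\|$ or, by (16), $K\epsilon\max(\ell,\epsilon)<2J$. The second alternative forces $J'=J$. Together with (10), this shows that every pair in $W$ satisfies
$$\epsilon\ell\le2\sqrt n\,\epsilon\,|\nu_i\cdot(w-w')|+\frac{\|q(w)\|+\|q(w')\|+2J'}K .$$
Write $e_i=\nu_i\cdot e$. By (9) and $\epsilon\le1/K$, there is a constant $C_1$ such that
$$|e_i(w)-e_i(w')|\le C_1\epsilon|\nu_i\cdot(w-w')|+\frac{C_1}K\big(\|q(w)\|+\|q(w')\|+J'\big).\tag{18}$$
Define the Lipschitz function
$$\phi_i(t)=\inf_{w'\in W}\Big\{e_i(w')+C_1\epsilon|t-\nu_i\cdot w'|+\frac{C_1}K\|q(w')\|\Big\}.$$
For $w\in W$ we have $|\phi_i(\nu_i\cdot w)-e_i(w)|\le C_1(\|q(w)\|+J')/K$. The upper bound comes from $w'=w$, and the lower bound from (18). Truncate $\phi_i$ at $\pm\max_\Omega\|e\|$, which does not increase this error. Then $\Psi(w)=\sum_i\int_0^{\nu_i\cdot w}\phi_i(t)\,dt$ has the required properties.

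(ii) Let $J$ be the least number for which (16) holds, and take $\Psi$ from (i). On $\Gamma$ we have $\|\nabla(f+\Psi)\|\le2\|q\|+CJ/K$. Integration along $\Gamma$ gives, for $w,w'\in W$,
$$|f(w)-f(w')|\le C\epsilon\|w-w'\|+2\int_\Gamma\|q\|\,|dw|+\frac{CL}KJ .$$
By the assumption on $K$ and the minimality of $J$, we get $J\le2\int_\Gamma\|q\|\,|dw|+J/2$. $\square$

We now join these local corrections into one function.

**Lemma 12** *There is a number $K$ with $2\le K\le C\log^C(1/\epsilon)$ and the following property. If $K\epsilon\le1$ and $\xi\notin\Xi_1$, then some Lipschitz function $\tilde f$ on $\Omega$ satisfies (6).*

**Proof.** *Step 1: short connecting paths.* Put $\beta(w)=\|\hat p(w)+\Lambda w-\xi\|$, so that $|\beta-\|q\||\le\epsilon^2$. By Lemma 8(i), each set $\{w\in\Omega:\beta<\sigma\}$ is a union of at most $D=C\log^C(1/\epsilon)$ sets $A_i$, within which any two points are joined by a path of length at most $C$. Here $D\ge1$ does not depend on $\sigma$ or $\xi$. We take $K=C_*D^2$, with a sufficiently large constant $C_*$.

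Define
$$\delta(w)=\inf\Big\{\int_\Gamma\beta\,|dw|+\beta(w'):\ \Gamma\text{ is a path from }w\text{ to some }w'\in\Omega\Big\}.$$
Then $\delta\le\beta$, and $\delta$ is Lipschitz with $\|\nabla\delta\|\le\beta$ almost everywhere. The set $W(\sigma)=\{\delta<\sigma\}$ is open in $\Omega$ and contains $\{\beta<\sigma\}$. We claim that any two points of a component of $W(\sigma)$ are joined within it by a path satisfying
$$\int_\Gamma(\beta+\sigma)\,|dw|\le CD\sigma.\tag{19}$$

Let $U_i$ be the set of points joined to $A_i$ within $W(\sigma)$ by a path with $\int(\beta+\sigma)\,|dw|<2\sigma$. These sets are open in $\Omega$. A path witnessing $\delta(w)<\sigma$ stays in $W(\sigma)$, has $\int\beta\,|dw|<\sigma$, and ends in $\{\beta<\sigma\}$. It therefore meets that set within length 1, so the $U_i$ cover $W(\sigma)$. Two points of one component are thus linked by a chain of at most $D$ overlapping sets $U_i$. Each link contributes at most $C\sigma$, which proves (19).

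*Step 2: a correction at each scale.* Put $\sigma_j=2^{j+2}\epsilon^2$, and let $l\ge1$ be the least index with $\sigma_l\ge K\epsilon$. For $\sigma=\sigma_j$, the path in (19) has length at most $CD$, and $\int_\Gamma\|q\|\,|dw|\le CD\sigma_j$. By Lemma 11(ii), every component of $W(\sigma_j)$ satisfies (16) with $J=CD\sigma_j$.

For $j<l$, apply Lemma 11(i) on each component. This gives a $C^1$ function $\Psi_j$ on $W(\sigma_j)$ with
$$\|e-\nabla\Psi_j\|\le\frac CK(\|q\|+D\sigma_j).\tag{20}$$
For $j=0$ the last term can be omitted, because $CD\sigma_0\le K\epsilon^2/2$. Set $\Psi_l=0$, which satisfies (20) on all of $\Omega$ by (9).

By (19) and (20), the oscillation of $\Psi_j-\Psi_{j+1}$ on a component of $W(\sigma_j)$ is at most $CD^2\sigma_j/K$. Add constants to $\Psi_j$ on the components, in the order $j=l-1,\dots,0$, so that
$$|\Psi_j-\Psi_{j+1}|\le CD^2\sigma_j/K\quad\text{on }W(\sigma_j).\tag{21}$$

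*Step 3: joining the scales.* Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,\frac12]$ and to 0 on $[\frac34,\infty)$. Define
$$\Psi=\sum_{j<l}\chi(\delta/\sigma_j)\,(\Psi_j-\Psi_{j+1}),$$
with each term extended by zero. This function is Lipschitz on $\Omega$, and $|\Psi|\le CD^2\epsilon$ by (21). Wherever $\delta\ge\sigma_0/2$, we have $\beta\ge2\epsilon^2$, and hence $\delta\le\beta\le2\|q\|$. There are three cases.

- If $\delta<\sigma_0/2$, then $\Psi=\Psi_0$ locally, and $\|e-\nabla\Psi\|\le C\|q\|/K$.
- If $\sigma_j/2\le\delta<\sigma_j$ with $j<l$, then locally $\Psi=\Psi_{j+1}+\chi(\delta/\sigma_j)(\Psi_j-\Psi_{j+1})$. By (20) and (21), almost everywhere,
$$\|e-\nabla\Psi\|\le\frac CK(\|q\|+D\sigma_j)+\frac{CD^2}K\beta\le\frac{CD^2}K\|q\|.$$
- If $\delta\ge\sigma_{l-1}$, then $\Psi=0$ locally and $\|q\|\ge K\epsilon/4$. So $\|e\|\le C\|q\|/K$.

For large $C_*$, all three bounds are at most $\|q\|/4$. Take $\tilde f=f+\Psi$. $\square$

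**Proof of Theorem 4.** Take $K$ from Lemma 12. If $K\epsilon>1$, the whole ball $\|\xi\|\le B$ satisfies (5) for a suitable $C$, and we take it as $\Xi$. Otherwise, let $\Xi$ be the union of $\Xi_1$ and the critical values of $w\mapsto p(w)/Q+\Lambda w$. The latter form a null set by Sard's theorem. Lemmas 10 and 12 give (5) and (6), and Lemma 9(i) gives $k_0$.

By (6), almost every segment in $\Omega$, and hence by continuity every segment, satisfies
$$\Big|\tilde f(w')-\tilde f(w)-\int_{[w,w']}q\cdot dw\Big|\le\frac14\int_{[w,w']}\|q\|\,|dw|.\tag{22}$$
The field $q$ is $C\mu$-Lipschitz on $\Omega$. The bound on $\eta$ therefore ensures $\|q-q(w^k)\|\le\frac15\|q(w^k)\|$ on $[w^k,w^{k+1}]$. Then (22) gives
$$\tilde f(w^{k+1})-\tilde f(w^k)\le\big(-\tfrac45+\tfrac14\cdot\tfrac65\big)\eta\|q(w^k)\|^2,$$
which is (a). Since $\tilde f$ is bounded, $\sum_k\|q(w^k)\|^2<\infty$, and (c) follows.

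The zeros of $q$ in $\Omega$ are nondegenerate, so there are finitely many. The sequence approaches this finite set with steps tending to zero. Hence it converges to a single zero $w^*$, and (b) follows. Also $\|\nabla f(w^*)\|=\|e(w^*)\|\le C\epsilon$.

Near $w^*$, nondegeneracy and (22) give $\|w-w^*\|\le c_1\|q(w)\|$ and $|\tilde f(w)-\tilde f(w^*)|\le c_2\|w-w^*\|^2$ for some $c_1,c_2$. By (a), the nonnegative numbers $\tilde f(w^k)-\tilde f(w^*)$ therefore decay geometrically. By (a) again, so does $\|q(w^k)\|$, and hence so does $\|w^k-w^*\|$. This proves (d). $\square$

We turn to the setting of Theorem 5. The truncated gradient of $y(t)$ with respect to $(v,r)$ is
$$\tilde\nabla y(t)=\sum_{0\le j<\min(h,t)}r^jg'(s(t))\cdots g'(s(t-j))\,u(t-j),\tag{23}$$
and $p_1=-c\sum_t(O(t)-z(t))g'(cy(t))\tilde\nabla y(t)$.

**Lemma 13** *The pairs $\sum_to_t\,(y(t),\tilde\nabla y(t))$, taken over all finite input sequences and all real $o_t$, are dense in $C^1(\Pi)\times C^1(\Pi;\mathbb R^{N+1})$.*

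**Proof.** Let $\mathcal S$ be their closure. Under zero input, $|y(t+1)|\le r|y(t)|$ and $\|\nabla y(t+1)\|\le r\|\nabla y(t)\|+|y(t)|$. So the state tends to zero in $C^1(\Pi)$. By (23), joining two sequences through a long run of zero inputs with $o_t=0$ adds their pairs, up to an arbitrarily small error. Hence $\mathcal S$ is a linear space.

We first note that, for $m=1,2$, the functions $g^{(m)}(v\cdot x)$, $x\in\mathbb R^N$, span a $C^2$-dense subspace on the $v$-box. All odd Taylor coefficients of $\tanh$ are nonzero. Differentiation at $x=0$ therefore puts all even monomials ($m=1$), or all odd monomials ($m=2$), in the closed span. The box is disjoint from its negative, so every smooth function on it has both an even and an odd smooth extension. Polynomial approximation proves the assertion.

Let $\mathbf e_i$ be a coordinate vector, and let $k\ge h$. Consider the inputs $x(1)=\delta\mathbf e_i$, $x(2)=\dots=x(k)=0$ and $x(k+1)=x$. Temporarily write $r_j$ for the recurrent weight multiplying $y(j)$, and put $\pi_j=r_1\cdots r_j$, $\pi_0=1$. Induction gives
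$$r_ky(k)=\delta v_i\pi_k-\tfrac13\delta^3v_i^3\pi_k\sum_{j=0}^{k-1}\pi_j^2+O(\delta^5).$$
With the derivatives of $g$ evaluated at $v\cdot x$, the coefficients of $\delta,\delta^2,\delta^3$ in $y(k+1)$ are therefore
$$v_i\pi_kg',\qquad\tfrac12v_i^2\pi_k^2g'',\qquad\tfrac16v_i^3\pi_k^3g'''-\tfrac13v_i^3\sum_{j=0}^{k-1}\pi_k\pi_j^2\,g'.\tag{24}$$
The corresponding Taylor coefficients of $(y(k+1),\tilde\nabla y(k+1))$ are limits of difference quotients, so they lie in $\mathcal S$.

The operator $\tilde\nabla$ differentiates only the argument $v\cdot x$ and the variables $r_{k-h+1},\dots,r_k$. Let $Z$ be a term of (24) with prefactor $v_i^m$ and degree $d$ in these variables. After all $r_j$ are set equal to $r$, it contributes the pair
$$[Z]_{m,d}=\Big(Z,\ \big(\nabla_vZ-mZ\mathbf e_i/v_i,\ dZ/r\big)\Big).$$
For $m=1,2$, the functions $v_i^mr^{mk}g^{(m)}(v\cdot x)$ span a dense subspace of $C^2(\Pi)$. The first two coefficients thus give $[Z]_{1,h},[Z]_{2,2h}\in\mathcal S$ for every $Z\in C^2(\Pi)$. By linear combination,
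$$[Z]_{3,3h}\in\mathcal S,\qquad\big(0,\ (-Z\mathbf e_i/v_i,\ hZ/r)\big)\in\mathcal S.\tag{25}$$

In the third coefficient, $\pi_k^3$ has degree $d=3h$, and $\pi_k\pi_j^2$ has degree $d=3h-2\min(h,k-j)$. Subtracting pairs $[Z]_{3,3h}$, we obtain
$$\big(0,\ (0,\ v_i^3g'(v\cdot x)P_k(r)/r)\big)\in\mathcal S,\qquad P_k(r)=\sum_{j=0}^{k-1}\min(h,k-j)\,r^{k+2j}.$$
Now $(1-r^2)P_k=\sum_{l=1}^h(r^k-r^{3k-2l+2})$. Modulo the span of these polynomials, each $r^k$ with $k\ge h$ equals an average of powers with exponent at least $k+2$. By iteration, it equals a convex combination of arbitrarily high powers, and these tend to zero in $C^1$. So the $P_k$ span a $C^1$-dense subspace on the $r$-interval.

Consequently $(0,(0,Z))\in\mathcal S$ for all $Z\in C^1(\Pi)$. By (25), $\mathcal S$ then contains all pairs with first component zero. It also contains every $[Z]_{1,h}$, so it is the whole space. $\square$

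**Proof of Theorem 5.** By Lemma 13, choose inputs and numbers $o_t$ whose pair is within $\gamma/3$ of $(-U,-F)$. Put $O(t)=\kappa o_t$, with $\kappa>0$ so small that $|O(t)|<1$. Let $E^\circ$ and $p^\circ$ belong to these samples, and let $E_0=\frac12\sum_tO(t)^2$. As $c\to0$, we have in $C^1(\Pi)$
$$E^\circ=E_0-\kappa c\sum_to_ty(t)+O(c^2),\qquad p_1^\circ=-\kappa c\sum_to_t\tilde\nabla y(t)+O(c^2).$$
Fix a small $c_*\in(0,1)$ and put $\tau=\kappa c_*$. Then $E^\circ$ and $p_1^\circ$ satisfy (7) at $c=c_*$, with $\gamma/2$ in place of $\gamma$.

Append $m$ samples with input $T\mathbf e_1$ and target $g(c_*)$. At these times, $y(t)\to1$ and $\tilde\nabla y(t)\to0$ in $C^1(\Pi)$ as $T\to\infty$. Indeed, the derivatives of $g$ at $s(t)$ decay exponentially in $T$, while the other factors grow at most polynomially. So, in $C^1(\Pi)$ and uniformly for $c\in[0,1]$,
$$E\to E^\circ+\tfrac m2(g(c)-g(c_*))^2,\qquad p_0\to p_0^\circ+m(g(c)-g(c_*))g'(c),\qquad p_1\to p_1^\circ .$$
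Let $I=[c_*-m^{-2/3},c_*+m^{-2/3}]$. On $I$, the new term in $E$ is $O(m^{-1/3})$. At the endpoints, the new term in $p_0$ has size of order $m^{1/3}$.

Choose first $m$ and then $T$ large. Then (7) holds, and for every $w_1\in\Pi$ the value $p_0$ is negative at the left endpoint of $I$ and positive at the right one. For small $\eta$, the map $c\mapsto c-\eta p_0(c,w_1)$ is increasing and moves both endpoints inwards. It therefore maps $I$ into $I$. $\square$

**Proof of Corollary 6.** First let $M=1$. Translate and rescale $w_1$ to coordinates $\omega$ in which $\Pi$ contains the ball $\|\omega\|\le2$. Let $V$ be the squared distance from the unit circle in the $(\omega_1,\omega_2)$-plane. Let $\varphi$ be the polar angle in this plane, and $\mathbf t$ the unit angular vector. Apply Theorem 5 with $\gamma=1/4$, $U=\omega_1$, and a smooth $F$ equal to $\nabla_\omega V-\mathbf t$ near $\mathcal T=\{V\le1/4\}$.

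On $\Phi=I\times\mathcal T$, a step of (3) has the form $\Delta\omega=-\eta'(F+\vartheta)$. Here $\|\vartheta\|\le1/4$, and $\eta'$ is a fixed positive multiple of $\eta$. Since $\|F\|\ge1$, the field $p$ has no zero in $\Phi$. Since $\|\nabla V\|=2\sqrt V$ and $\nabla V\perp\mathbf t$,
$$\Delta V\le-\eta'\big(3V-\tfrac1{16}\big)+O(\eta'^2).$$
So $\Phi$ is invariant for small $\eta$. The polar radius lies in $[\frac12,\frac32]$, which gives $\eta'/3\le\Delta\varphi\le3\eta'$. Hence $U\ge0.4$ infinitely often, and $U\le-0.4$ infinitely often. By (7), $E(w^k)-E_0$ is infinitely often at least $0.15\tau$, and infinitely often at most $-0.15\tau$.

For $M>1$, give the additional neurons zero incoming and outgoing weights. By (2) and $g(0)=0$, these weights remain zero. A small closed neighborhood of the embedded region serves as $\Phi$. $\square$

**Proof of Proposition 7.** Let $\zeta(s)=g(cg(s))$ and $\psi=(1+\zeta)\zeta'$. Then $\psi(s(t))$ is the derivative of the $t$-th error term with respect to $s(t)$. For $\frac14\le c\le\frac12$, $b\ge1$ and $d>0$, we have
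$$\frac{\zeta'(b+d)}{\zeta'(b-d)}\le\frac{g'(b+d)}{g'(b-d)}=\Big(\frac{1-g(b)g(d)}{1+g(b)g(d)}\Big)^2\le\exp(-3g(d)),$$
$$\frac{1+\zeta(b+d)}{1+\zeta(b-d)}\le1+g(b+d)-g(b-d)\le\exp(2g(d)).$$
The first line uses that $g'(cg(s))$ decreases in $|s|$ and that $g(1)>3/4$. The second uses $|\zeta|\le c\le1/2$. Thus $\psi(b+d)<\psi(b-d)$. Pairing $\theta$ with $\pi-\theta$ now shows that, for $R>0$ and $i=0,1$,
$$J_i=\frac1{2\pi}\int_0^{2\pi}\psi(b+R\cos\theta)\,g'(b+R\sin\theta)^i\cos\theta\,d\theta<0 .$$
By compactness, fix $a\ge2$ such that $aJ_0/h+48/a\le-1$ for $c\in[\frac14,\frac12]$ and $b,R\in[1,2]$. The constants in $O(\cdot)$ below depend only on $h$.

Write $v=(R/a)(\cos\varphi,\sin\varphi)$ and $\theta_j=j\alpha-\varphi$. Since $\gcd(m,4m+1)=1$, the angles $\theta_1,\dots,\theta_{4m+1}$ are equally spaced on the circle. Also $\alpha=\pi/2+O(1/Q)$. On $\mathcal R$, we have $s(jh)=b+R\cos\theta_j+O(1/\mu)$, and $s(t)=b+O(1/\mu)$ at other times.

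*Invariance.* On $\mathcal R$, the $c$-, $b$- and $r$-components of $p/Q$ have modulus at most 2, and the $v$-component has norm at most $2a$. By (8) and the convex combination argument of Lemma 9(i), all inequalities defining $\mathcal R$ are preserved, except possibly $R\ge1$. A Riemann sum shows that the radial component of $q_v$ equals
$$aJ_0/h+24R/a+O(1/\mu).$$
This is negative for $1\le R\le2$, so $R$ does not decrease there. Any step changes $R$ by $O(1/\mu)$, so $R\ge1$ is preserved as well.

*The lower bound.* Rotating $v$ through a multiple of $\alpha$ amounts to a cyclic shift of the inputs. This changes $E$ by $O(1)$, because differences of states contract by the factor $r\le1/2$. Hence $E/Q$ has oscillation $O(1/Q)$ as a function of $\varphi$. Its second derivative is bounded by Lemma 9(ii), so its first derivative is $O(Q^{-1/2})=O(\mu^{-h-1})$.

The terms of (2) with lag greater than $h$ also contribute $O(\mu^{-h-1})$. Up to this error, the angular component of $p_v/Q$ is therefore that of $-Q^{-1}\sum_{t>h}T_{t,h}$. Only times $t=jh$ contribute. For these, $s(t-h)=b+R\sin\theta_j+O(1/\mu)$, and the angular component of $x(t-h)$ is $-a\cos\theta_j+O(1/Q)$. So the angular component of $p_v/Q$ equals
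$$\frac ah\,r^hg'(b)^{h-1}J_1+O(\mu^{-h-1}).$$
Let $3\kappa>0$ be the minimum of $(a/h)g'(b)^{h-1}|J_1|$ over $c\in[\frac14,\frac12]$, $b\in[1,2]$ and $R\in[1,a^2]$. The term $\lambda v$ is radial, $r\ge1/\mu$, and $\|\xi_v\|\le\kappa\mu^{-h}$. Hence $\|q\|\ge\kappa\mu^{-h}$ on $\mathcal R$ for large $\mu$. $\square$
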